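\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Yb}{\overline{\mathbf{Y}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Resolution Limits of Box-Averaged Training Data\\ on Manifolds and Fractals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the box-averaging method that Jiang and Harlim use to reduce the training data of a nonparametric likelihood function. The method cuts a distribution on $\R^n$ into $B$ boxes of equal mass, one coordinate after another, and keeps the average of each box. We find the exact exponents of the sides of a typical box for every compactly supported distribution with a positive local dimension almost everywhere, after almost every rotation, when each number of slices is a positive power of $B$. With equal numbers of slices and a density on a compact $d$-dimensional manifold, a typical point then moves by $B^{-\lfloor n/d\rfloor/n+o(1)}$, and the Wasserstein error of the reduced data is at least this large. If $d\ge2$ does not divide $n$, this is polynomially worse than random subsampling. In fractional dimension, a renewal function replaces $\lfloor n/d\rfloor$. When the manifold dimension is unknown, the best choice of slices guarantees an explicit fraction of the displacement exponent $1/d$, and this fraction tends to $1/\log4$ as $n\to\infty$. Finally, we consider the population version of the method on the torus of Jiang and Harlim, with a positive Lipschitz density that satisfies a mild asymmetry condition. The Wasserstein error is of order $B^{-1/3}$ for equal slices. Unequal slices reduce it to $B^{-2/5}$ up to logarithms, and no choice of slices gives an order smaller than $B^{-2/5}$.
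\end{abstract}

\noindent\textbf{Keywords.} data reduction, nonparametric likelihood function, statistically equivalent blocks, local dimension, Wasserstein distance, lower bounds

\section{Introduction}

Data-driven spectral expansions provide surrogate likelihood functions for models that are expensive to simulate. In the approach of Jiang and Harlim \cite{JH}, one simulates $N$ observations in $\R^n$ at each of $M$ training parameters and represents the likelihood as
\[
\widehat p(\y|\theta)=\sum_{k=1}^{K}\widehat c_k(\theta)\,\psi_k(\y)\,\overline q(\y).
\]
Here, $\mu=\overline q\,dV$ is the distribution of the pooled data on its manifold, and the $\psi_k$ are orthonormal in $L^2(\mu)$. This orthonormality gives their bound $MK/N$ on the random part of the squared error. The $\psi_k$ are computed by diffusion maps \cite{CL}, which is too expensive when $MN$ is large. Appendix~A of \cite{JH} therefore reduces the data first. One sorts the points into $b_1$ equal groups by the first coordinate, sorts each group into $b_2$ equal groups by the second coordinate, and so on. The measure $\mu$ is replaced by the uniform distribution $\mu_B$ on the averages of the $B=b_1\cdots b_n$ final groups.

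Our goal is to determine how much this replacement loses, and how much of the loss a better choice of the $b_k$ can avoid. Let $\Y\sim\mu$, and let $\Yb$ be the average of the box containing $\Y$. We consider the displacement $|\Y-\Yb|$ and the Wasserstein distance,
\begin{equation}\label{W1}
W_1(\mu,\mu_B)=\sup\Big\{\int f\,d\mu_B-\int f\,d\mu:\ f\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
The mean squared displacement is the variance lost in the reduction. The distance \eqref{W1} measures how well the reduced data reproduce integrals, such as the inner products of $L^2(\mu)$. In \cite{JH}, the reduction is supported by experiments with full-dimensional distributions and by an analogy with nearest neighbor density estimates. It is then applied to a torus in $\R^3$ with $b_1=b_2=b_3=30$, where $980$ of the $27{,}000$ averages lie far from the torus and are discarded.

The closest earlier work falls into two groups. The first concerns the same partition, which is due to Gessaman \cite{Ges} and is also used in the sort-tile-recursive index \cite{STR}. Its histograms are known to be consistent \cite{Ges,LN}, and the elementary bound \eqref{trivial} below gives the ambient rate $B^{-1/n}$. For the uniform measure on a cube, a recent use of recursive equal-mass splitting for quantization at this rate is \cite{Gwo}. The second group concerns the adaptation of binary partition trees to an intrinsic dimension $d<n$. Axis-parallel trees can fail to adapt \cite{DF,VKD}, whereas random projection trees halve the radius of their cells in $O(d\log d)$ levels \cite{DF,DK}. Vempala \cite{Vem} showed that a random rotation makes $k$-d trees adaptive. These results do not cover a rule that visits each coordinate once and makes many cuts there. We know of no earlier formula for the resolution of such a rule in terms of the intrinsic dimension, and of no Wasserstein lower bound for its averages beyond those valid for all sets of $B$ points.

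In this paper, we obtain three results.
\begin{enumerate}
\item Let $\mu$ be compactly supported with a positive local dimension $\alpha$ almost everywhere, let the orientation be generic, and let the $b_k$ be positive powers of $B$. We compute the exponents of all sides of a typical box (Theorem~\ref{thm:shape}). They give a lower bound $B^{-e-o(1)}$ on the typical displacement, which is sharp for densities on compact manifolds and for Ahlfors regular measures of non-integer dimension (Theorem~\ref{thm:disp}). For equal slices, the lower bound also holds for $W_1$ (Theorem~\ref{thm:W1}). In that case, $e=\lfloor n/d\rfloor/n$ when $\alpha=d$ is an integer, and $e$ reaches $1/\alpha$ only when $\alpha\le1$ or $\alpha$ is an integer dividing $n$. For comparison, $B$ independent samples on a compact $d$-dimensional manifold have $W_1$ error at most $B^{-1/\max(d,2)+o(1)}$ \cite{Dud}.
\item In the same setting, we find the best slice numbers for a manifold of unknown dimension $d\in\{1,\dots,n\}$. They guarantee $e\ge c_n/d$ for an explicit constant $c_n\to1/\log4\approx0.72$, and no choice guarantees more (Theorem~\ref{thm:adapt}). The corresponding constant for equal slices tends to $1/2$.
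\item On the torus of \cite{JH}, with a positive Lipschitz density satisfying the asymmetry condition \eqref{asym}, the best possible exponent of $W_1$ for the population version of the method is $2/5$ (Theorem~\ref{thm:torus}). Equal slices give $1/3$.
\end{enumerate}
Our estimates for the mass of a rectangle use Kaufman's potential argument \cite{Kau} with the singular value function of Falconer \cite{Fal}, and a covering argument from the theory of generic projections \cite{HK,BGS}. The exponents turn out to follow Graham's list scheduling rule \cite{Gra}. The constant $1/\log4$ is familiar from the stick-breaking problem of de Bruijn and Erd\H{o}s \cite{dBE}, and related scheduling problems with an unknown number of machines are studied in \cite{SZ}.

We proceed as follows. Section~\ref{sec:setup} reviews the method and estimates the mass of small rectangles. Section~\ref{sec:error} contains the general error estimates, and Section~\ref{sec:torus} treats the torus. Section~\ref{sec:concl} gives a summary and lists the limitations. The main text concerns the population version, in which the cuts and averages are computed from $\mu$. The Appendix transfers the general estimates to finite training sets.

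\section{Box Averaging and the Mass of Rectangles}\label{sec:setup}

\subsection{Review of the Box-Averaging Method}

Let $\mu$ be a probability measure on a box $Q\subset\R^n$ with sides $L_1,\dots,L_n$. Suppose that it gives no mass to hyperplanes orthogonal to the axes. Set $\cP_0=\{Q\}$. For $k=1,\dots,n$, we obtain $\cP_k$ by cutting each box of $\cP_{k-1}$, orthogonally to the $k$th axis, into $b_k$ boxes of equal mass. If the cuts are not unique, any choice is allowed. Thus, $\cP_k$ has $B_k=b_1\cdots b_k$ boxes, and $B=B_n$.

For $\Y=(Y^1,\dots,Y^n)\sim\mu$, let $G_k\in\cP_k$ be the box containing $\Y$, and let $w_k$ be the length of its $k$th side. Then, $\Yb=\E[\Y|G_n]$, and $\mu_B$ is the law of $\Yb$. The $k$th sides of the pieces of a box in $\cP_{k-1}$ add up to $L_k$, so that
\begin{equation}\label{trivial}
\E[w_k|G_{k-1}]=\frac{L_k}{b_k},\qquad W_1(\mu,\mu_B)\le\E|\Y-\Yb|\le\sum_{k=1}^n\frac{L_k}{b_k}.
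\end{equation}
The letters $c,C$ denote positive constants that do not depend on the $b_k$. We write $o_P(1)$ for a quantity that tends to zero in probability, and $G^*$ for the box concentric with $G$ and three times as large.

\subsection{Measures in General Position}

Until the end of Section~\ref{sec:error}, we scale $\mu$ so that it is supported in $\{|\y|<1/2\}$, and we take $Q=[-1/2,1/2]^n$. We assume that the local dimension
\begin{equation}\label{dim}
\alpha(\y)=\lim_{r\to0}\frac{\log\mu\{\z:|\z-\y|\le r\}}{\log r}\in(0,n]
\end{equation}
exists for $\mu$-a.e.\ $\y$. This holds for densities on $C^1$ manifolds, by Lebesgue differentiation, and for hyperbolic invariant measures of smooth diffeomorphisms whose dimension is positive \cite{BPS}. We allow $\alpha$ to vary because the pooled data may come from attractors of different dimensions.

Write $\alpha=m+\tau$, where $m=\lceil\alpha\rceil-1$ and $0<\tau\le1$. For $a\in[0,\infty)^n$ with ordered entries $a_{[1]}\ge\dots\ge a_{[n]}$, define
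\begin{equation}\label{Phi}
\Phi_\alpha(a)=a_{[1]}+\dots+a_{[m]}+\tau a_{[m+1]}=\min_{r\ge0}\Big(\alpha r+\sum_{i=1}^n(a_i-r)_+\Big).
\end{equation}
The minimum is attained at $r=a_{[m+1]}$. The function $\Phi_\alpha(a)$ is continuous in $(\alpha,a)$, and it is convex and nondecreasing in $a$. Raising an entry $a_i\ge a_{[m+1]}$ by $\eps$ raises it by at least $\tau\eps$.

Let $R_t(\y,a)=\{\z:|z^i-y^i|\le t^{-a_i}\text{ for all }i\}$. We say that $\mu$ is \emph{in general position} if \eqref{dim} holds and, for $\mu$-a.e.\ $\y$ and every $a\in[0,\infty)^n$,
\begin{equation}\label{GP}
\mu(R_t(\y,a))=t^{-\Phi_{\alpha(\y)}(a)+o(1)},\qquad t\to\infty.
\end{equation}
By monotonicity in $a$ and continuity of $\Phi_\alpha$, it suffices to check \eqref{GP} for rational $a$ along $t=2^j$, and the convergence is then uniform for bounded $a$. Taking $a$ to be a coordinate vector shows that hyperplanes orthogonal to the axes have no mass.

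We say that $\mu$ is \emph{separated} if, for $\mu$-a.e.\ $\y$, every set $I$ of $\lceil\alpha(\y)\rceil$ coordinates and every $\eps>0$,
\begin{equation}\label{sep}
\max_{i\in I}|z^i-y^i|\ge|\z-\y|^{1+\eps}\quad\text{for all $\z\in\supp\mu$ sufficiently close to $\y$.}
\end{equation}
Recall that $\mu$ is Ahlfors regular of dimension $\alpha$ if every ball of radius $r\le1$ centered in $\supp\mu$ has mass between $cr^\alpha$ and $Cr^\alpha$.

\begin{proposition}\label{prop:GP}
\textup{(a)} If $\mu$ satisfies \eqref{dim}, then almost every rotation of $\mu$ is in general position. If $\mu$ is Ahlfors regular of non-integer dimension, then almost every rotation is also separated.

\textup{(b)} Let $\mu$ have a density on a compact $d$-dimensional $C^1$ submanifold. Suppose that, at $\mu$-a.e.\ point, any $d$ of the $n$ coordinates form a chart. Then, $\mu$ is in general position and separated, with $\alpha=d$. The condition on the coordinates holds after almost every rotation.
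\end{proposition}

\begin{proof}
We first prove the lower bound on the mass in \eqref{GP}, in any orientation. Fix $a$ and an entry $r$ of $a$, and put $\sigma=\sum_i(a_i-r)_+$. Tile $\R^n$ with half-open cubes $D$ of side $t^{-r}$. Split each cube into at most $2^nt^\sigma$ boxes whose $i$th sides are at most $t^{-a_i}$. The boxes of mass less than $t^{-\sigma-\eps}\mu(D^*)$ have total mass at most $2^nt^{-\eps}\sum_D\mu(D^*)=6^nt^{-\eps}$. By the Borel--Cantelli lemma along $t=2^j$, a.e.\ $\y$ eventually avoids these boxes. The box containing $\y$ lies in $R_t(\y,a)$, and $\mu(D^*)\ge t^{-\alpha(\y)r-o(1)}$ for the cube containing $\y$. The choice $r=a_{[m+1]}$ gives the lower bound.

(a) A uniform unit vector can be written as $u=\xi/|\xi|$, where $\xi$ is standard Gaussian and $|\xi|$ is independent of $u$. Hence,
\begin{equation}\label{sphere}
\PP(|u^i|\le\delta_i\ \forall i)\le\frac{\PP(|\xi^i|\le\delta_i\ \forall i)}{\PP(|\xi|\le1)}\le C\prod_i\min(1,\delta_i).
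\end{equation}
Fix $\y$ and $0<s<\alpha(\y)$, and choose the axes uniformly at random. By \eqref{sphere} and \eqref{Phi}, a point $\z$ with $|\z-\y|=t^{-r}\le1$ lies in $R_t(\y,a)$ with probability at most
\[
Ct^{-\sum_i(a_i-r)_+}\le Ct^{-\Phi_s(a)}|\z-\y|^{-s}.
\]
The integral $\int|\z-\y|^{-s}d\mu(\z)$ is finite by \eqref{dim}. Markov's inequality and the Borel--Cantelli lemma give $\mu(R_t(\y,a))\le t^{-\Phi_s(a)+o(1)}$ almost surely along $t=2^j$. Letting $s\uparrow\alpha(\y)$ and applying Fubini's theorem proves \eqref{GP}.

In the Ahlfors regular case, cover $\supp\mu\cap\{2^{-j}\le|\z-\y|<2^{1-j}\}$ by $C2^{j\eps\alpha}$ balls of radius $2^{-j(1+\eps)}$ centered in this set. If the inequality in \eqref{sep} fails in this set, then some center $\z$ satisfies $\max_{i\in I}|z^i-y^i|\le C2^{-j(1+\eps)}$. By \eqref{sphere}, this has probability at most $C2^{-j\eps(\lceil\alpha\rceil-\alpha)}$. The bound is summable in $j$, and we conclude as before.

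(b) Charts are locally bi-Lipschitz, which gives \eqref{sep}. Let $I$ index the $d$ largest entries of $a$. The projection $\nu$ of $\mu$ onto these coordinates is absolutely continuous, and
\[
\int_{\R^d}\nu\Big(x+\prod_{i\in I}[-t^{-a_i},t^{-a_i}]\Big)dx=2^dt^{-\Phi_d(a)}.
\]
By Markov's inequality and the Borel--Cantelli lemma, the integrand is at most $t^{-\Phi_d(a)+o(1)}$ along $t=2^j$ for Lebesgue-a.e.\ $x$, and hence for $\nu$-a.e.\ $x$. This is the upper bound in \eqref{GP}. The last assertion follows from Fubini's theorem, since all $d\times d$ minors of a basis of a uniformly random $d$-plane are almost surely nonzero.
\end{proof}

\section{Error Estimation}\label{sec:error}

In this section, $n$ and $\mu$ are fixed, and $B\to\infty$ with
\begin{equation}\label{beta}
b_k=B^{\beta_k+o(1)},\qquad\beta_k>0,\qquad\beta_1+\dots+\beta_n=1.
\end{equation}
Given $\alpha$, define $a_1,\dots,a_n$ successively by
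\begin{equation}\label{rec}
\Phi_\alpha(a^{(k)})=\beta_1+\dots+\beta_k,\qquad a^{(k)}=(a_1,\dots,a_k,0,\dots,0).
\end{equation}
As a function of $a_k$, the left side is convex, nondecreasing and unbounded, and at $a_k=0$ it is smaller than the right side. Hence, the solution is unique and positive. Moreover, $a_k\ge a^{(k)}_{[m+1]}$, since otherwise we would have $\Phi_\alpha(a^{(k)})=\Phi_\alpha(a^{(k-1)})$. We define the \emph{resolution exponent} as
\[
e=e_\alpha(\beta)=a^{(n)}_{[m+1]}.
\]
Note that $\alpha e\le\Phi_\alpha(a^{(n)})=1$. In statements about $\Y$, all of these quantities are evaluated at $\alpha=\alpha(\Y)$.

\subsection{The Shape of a Box and the Displacement}

\begin{theorem}\label{thm:shape}
Let $\mu$ be in general position, and assume \eqref{beta}. Then, $w_k=B^{-a_k+o_P(1)}$ for $k=1,\dots,n$.
\end{theorem}

\begin{proof}
Write $w_k=B^{-A_k}$ and $A^{(k)}=(A_1,\dots,A_k,0,\dots,0)$. Then,
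\begin{equation}\label{sandwich}
G_k\subset R_B(\Y,A^{(k)})\subset G_k^*.
\end{equation}
By \eqref{GP}, the slab $\{|z^k-Y^k|\le B^{-2/\min(\alpha,1)}\}$ has mass $B^{-2+o(1)}$, so it eventually cannot contain $G_k$. Thus, almost surely, $A_k\le2/\min(\alpha,1)$ for all large $B$.

Next, we show that $G_k^*$ is rarely much heavier than $G_k$. Sort the boxes of $\cP_k$ whose sides all exceed $B^{-\log B}$ into $O((\log B)^{2n})$ classes, so that within a class the $i$th side lies in a fixed interval $(v_i/2,v_i]$. If $\z\in G^*$, then $G\subset\prod_i[z^i-2v_i,z^i+2v_i]$. The boxes have disjoint interiors, so a comparison of volumes shows that $\z$ lies in $G^*$ for at most $8^n$ boxes of a class. Consequently, $\sum\mu(G^*)\le8^n$ over each class. The sorted boxes with $\mu(G)<B^{-\eps}\mu(G^*)$ therefore have total mass $O((\log B)^{2n}B^{-\eps})$. The unsorted boxes have total mass $o(1)$ by the bound on the $A_k$.

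It follows that all three sets in \eqref{sandwich} have mass $B_k^{-1}B^{o_P(1)}$. Since \eqref{GP} is uniform for bounded $a$, we obtain $\Phi_\alpha(A^{(k)})\to\beta_1+\dots+\beta_k$ in probability for every $k$. Along any subsequence where this convergence is almost sure, every limit point of the bounded vector $A^{(n)}$ solves \eqref{rec}. Uniqueness of the solution completes the proof.
\end{proof}

A box could be long while most of its mass occupies a small part of it. The next lemma excludes this in the $\lceil\alpha\rceil$ shortest directions.

\begin{lemma}\label{lem:spread}
Under the hypotheses of Theorem~\ref{thm:shape}, let $i\le k$, and assign any real number $z(G)$ to each $G\in\cP_k$. Then, for every $\eps>0$,
\[
\PP\Big(a_i\ge a^{(k)}_{[m+1]}\ \text{ and }\ |Y^i-z(G_k)|\le B^{-a_i-\eps}\Big)\to0.
\]
\end{lemma}

\begin{proof}
Let $D=\{\y\in G_k:|y^i-z(G_k)|\le|Y^i-z(G_k)|\}$. Given $G_k$, the number $B_k\mu(D)$ is the distribution function of $|Y^i-z(G_k)|$ evaluated at this random variable. Hence, $\PP(B_k\mu(D)\le\delta)\le\delta$ for every $\delta>0$.

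On the event in the statement, $D\subset R_B(\Y,A')$ for large $B$, where $A'$ is $A^{(k)}$ with its $i$th entry replaced by $a_i+\eps/2$. Theorem~\ref{thm:shape} and \eqref{GP} give $B_k\mu(D)\le B^{-\tau\eps/2+o_P(1)}$ on this event. Its probability is therefore at most $\delta+o(1)$ for every $\delta$.
\end{proof}

\begin{theorem}\label{thm:disp}
Let $\mu$ be in general position, and assume \eqref{beta}. Then,
\[
|\Y-\Yb|\ge B^{-e-o_P(1)},
\]
and the same bound holds when the averages are replaced by any other points, one for each box. If $\mu$ is also separated, then $|\Y-\Yb|=B^{-e+o_P(1)}$.
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:spread} with $k=n$ to each coordinate, and use an index $i$ with $a_i=e$. For the upper bound, Theorem~\ref{thm:shape} shows that the diameter of $G_n$ tends to zero in probability and that $\lceil\alpha\rceil$ of its sides are at most $B^{-e+o_P(1)}$. By \eqref{sep}, all of $G_n\cap\supp\mu$ lies within $B^{-e+o_P(1)}$ of $\Y$. So does its convex hull, which contains $\Yb$.
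\end{proof}

\subsection{Error Estimation with Equal Numbers of Slices}

We now evaluate $e$ for the choice made in \cite{JH}. For $\alpha>1$, let $\xi_1,\xi_2,\dots$ be i.i.d.\ with values in $\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ and mean $\alpha$. Their renewal function is
\[
H_\alpha(k)=\sum_{l\ge0}\PP(\xi_1+\dots+\xi_l\le k).
\]

\begin{proposition}\label{prop:renewal}
Let $\beta_k=1/n$ for all $k$. Then, $a_1\le\dots\le a_n$, so that $e=a_{n-m}$. If $\alpha\le1$, then $e=1/\alpha$. If $\alpha>1$, then
\[
a_k=\frac{H_\alpha(k-1)}{n},\qquad e=\frac{H_\alpha(n-\lceil\alpha\rceil)}{n}.
\]
In particular, $e=\lfloor n/d\rfloor/n$ for an integer $\alpha=d$. We have $e=1/\alpha$ if and only if $\alpha\le1$ or $\alpha$ is an integer dividing $n$.
\end{proposition}

\begin{proof}
For $\alpha\le1$, we have $\Phi_\alpha(a)=\alpha\max_ia_i$, so $a_k=k/(n\alpha)$. Let $\alpha>1$, and put $h_k=H_\alpha(k-1)$. This sequence is nondecreasing and vanishes for $k\le0$. Conditioning on $\xi_1$ gives
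\[
h_k-(1-\tau)h_{k-m}-\tau h_{k-m-1}=1,\qquad k\ge1.
\]
Summation yields $h_k+\dots+h_{k-m+1}+\tau h_{k-m}=k$, which is \eqref{rec} for $a_k=h_k/n$. For an integer $\alpha=d$, we have $H_d(n-d)=\lfloor n/d\rfloor$.

Finally, $\alpha e=1$ if and only if $a_{n-m}=a_n$. This means that the partial sums of the $\xi_l$ almost surely avoid the $m$ consecutive integers $n-m,\dots,n-1$. If $\tau<1$, every multiple of $m$ is visited with positive probability, so this fails. If $\tau=1$, it holds exactly when $m+1$ divides $n$.
\end{proof}

For example, a measure of dimension $3/2$ in $\R^3$ has $e=1/2$ rather than $2/3$, and a surface in $\R^5$ has $e=2/5$ rather than $1/2$.

A large displacement does not by itself imply a large Wasserstein distance, since mass could be sent to the averages of other boxes. To bound $W_1$ from below, we construct a Lipschitz function that is concave on every box. Each box then contributes to \eqref{W1} with the same sign, and atypical boxes cannot cancel typical ones.

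Fix $j\le n$. For $G\in\cP_j$, let $u_G:G\to[0,1]^j$ rescale the first $j$ coordinates affinely. Put $U=u_{G_j}(\Y)$ and $V=u_{G_j}(\Yb)$, and define
\[
g(u)=\Big(\sum_{i=1}^j\frac1{u_i(1-u_i)}\Big)^{-1},
\]
with $g=0$ on the boundary of the cube.

\begin{lemma}\label{lem:jensen}
For each $G\in\cP_j$, let $\omega_G\ge0$ be at most the shortest of its first $j$ sides. Let $f=\omega_G\,g\circ u_G$ on $G$. Then, $f$ is $1$-Lipschitz, and
\begin{equation}\label{gap}
\E f(\Yb)-\E f(\Y)\ge\E\big[\omega_{G_j}\,g(V)^2\,|U-V|^2\big].
\end{equation}
Moreover, $\PP(g(V)<\delta g(U)\,|\,G_n)\le\delta$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Write $g=\Theta(h)$, where $h_i=u_i(1-u_i)$ and $\Theta(h)=(\sum_i1/h_i)^{-1}$. The function $\Theta$ is concave, and $\partial_i\Theta=(g/h_i)^2\ge g^2$. Since $\sum_ig/h_i=1$, we have $\sum_i|\partial_ig|\le1$. Thus, $f$ is $1$-Lipschitz on each box. It vanishes on the faces separating the boxes, so it is $1$-Lipschitz on $Q$.

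The concavity of $\Theta$ and the exact second-order expansion of each $h_i$ give
\[
g(U)\le g(V)+\nabla g(V)\cdot(U-V)-g(V)^2|U-V|^2.
\]
Since $V=\E[U|G_n]$, this proves \eqref{gap}. It also gives $\E[g(U)|G_n]\le g(V)$, and Markov's inequality yields the last claim.
\end{proof}

\begin{theorem}\label{thm:W1}
Let $\mu$ be in general position, and let $b_1=\dots=b_n\to\infty$. Let $e_*$ be the $\mu$-essential infimum of the exponent $e$ in Proposition~\ref{prop:renewal}. Then,
\[
W_1(\mu,\mu_B)\ge B^{-e_*-o(1)}.
\]
If $\alpha$ is constant and $n<\lfloor\alpha\rfloor+\lceil\alpha\rceil$, then $W_1(\mu,\mu_B)=B^{-1/n+o(1)}$.
\end{theorem}

\begin{proof}
Fix $\eps>0$, and choose a set $E$ of positive measure on which $m$ is constant and $e\le e_*+\eps$. Put $j=n-m$. We apply Lemma~\ref{lem:jensen}, with $\omega_G$ the minimum of $B^{-e_*}$ and the first $j$ sides of $G$. On $\{\Y\in E\}$, the following hold outside an event of probability $o(1)$.
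\begin{itemize}
\item Since $a_1\le\dots\le a_j=e$, Theorem~\ref{thm:shape} gives $\omega_{G_j}\ge B^{-e_*-2\eps}$.
\item For each $i\le j$, apply Lemma~\ref{lem:spread} with $k=i$, taking $z(G)$ to be either endpoint of the $i$th side. Together with Theorem~\ref{thm:shape}, this gives $U_i(1-U_i)\ge B^{-\eps/2}$. Hence, $g(U)\ge B^{-\eps}$, and the last claim of Lemma~\ref{lem:jensen} gives $g(V)\ge B^{-2\eps}$.
\item Lemma~\ref{lem:spread} with $k=n$ and $i=j$ gives $|U_j-V_j|\ge B^{-\eps}$ in the same way.
\end{itemize}
The right side of \eqref{gap} is therefore at least $(\mu(E)-o(1))B^{-e_*-8\eps}$, which proves the lower bound. If $n<\lfloor\alpha\rfloor+\lceil\alpha\rceil$, then $e=1/n$, and \eqref{trivial} gives the matching upper bound.
\end{proof}

In particular, on a manifold in general position with $d>n/2$, equal slices give the same exponent as for data that fill the ambient space.

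\subsection{The Best Numbers of Slices When the Dimension Is Unknown}

For an integer $\alpha=d$, the recursion \eqref{rec} reads $a_k=a^{(k-1)}_{[d]}+\beta_k$, with $a^{(0)}=0$. Thus, at step $k$, the smallest of the $d$ largest entries is replaced by itself plus $\beta_k$. This is list scheduling \cite{Gra}: jobs of sizes $\beta_1,\dots,\beta_n$ arrive in order, and each goes to the least loaded of $d$ machines. The exponent $e_d(\beta)$ is the smallest final load.

If $d$ is known, the loads can be balanced. For instance, $\beta=(\frac14,\frac12,\frac14)$ gives $e_2=\frac12$. The next theorem determines what a single choice can achieve for all $d$.

\begin{theorem}\label{thm:adapt}
Over all positive $\beta$ with $\sum_k\beta_k=1$,
\[
\max_\beta\ \min_{d\in\{1,\dots,n\}}d\,e_d(\beta)=c_n:=\Big(\sum_{k=1}^n\frac1{\lceil(n+k)/2\rceil}\Big)^{-1}.
\]
The maximum is attained at $\beta_k=c_n/\lceil(n+k)/2\rceil$, and $c_n\to1/\log4$ as $n\to\infty$.
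\end{theorem}

\begin{proof}
Put $p_k=1/\lceil(n+k)/2\rceil$. Suppose that $e_d(\beta)\ge\lambda/d$ for all $d$. Given $k$, take $d=1/p_k$. Each machine receives a job, so at least $2d-n\ge k$ machines receive exactly one. Hence, $\beta_{[k]}\ge\lambda p_k$. Summing over $k$ gives $\lambda\le c_n$.

Conversely, we show that the jobs $p_1\ge\dots\ge p_n=1/n$ produce loads of at least $1/d$ for every $d$. Put $\Delta=p_1-p_n<1/n$, and divide the jobs into rounds of $d$. Suppose that the loads differ by at most $\Delta$ at the start of a round. Each job exceeds $\Delta$, so the jobs of this round go to distinct machines, with larger jobs going to smaller loads. The difference of two new loads is then a sum of two terms of opposite signs, each of size at most $\Delta$. By induction, each machine receives one job in every full round.

Write $n=ld+r$ with $0\le r<d$. A machine with $l+1$ jobs has load at least $(l+1)/n>1/d$. Consider a machine with $l$ jobs. If $l=1$, its load is at least $p_{d-r}=p_{2d-n}=1/d$. If $l\ge2$, the Cauchy--Schwarz inequality shows that it suffices to bound the sum of the reciprocals of its jobs by $l^2d$. For $l=2$, its jobs have sizes $p_k$ and $p_{2d+1-k}$ for some $k$, and the sum is $n+d+1\le4d$. For $l\ge3$, the sum is at most
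\[
\sum_{i=1}^l\frac{n+id+1}{2}\le\frac d2\sum_{i=1}^l(l+1+i)=\frac{3l(l+1)}4\,d\le l^2d.
\]
Finally, $\sum_kp_k\to\int_0^12(1+x)^{-1}dx=\log4$.
\end{proof}

For equal slices, the minimum over $d$ is $(\lfloor n/2\rfloor+1)/n$, which tends to $1/2$. In $\R^3$, it equals $2/3$, whereas $\beta=(\frac37,\frac27,\frac27)$ achieves $c_3=6/7$.

\section{Example: The Torus in Three Dimensions}\label{sec:torus}

The exponent $e$ describes typical boxes. We now show that rare boxes impose a further limit on $W_1$, even when the manifold is known. Consider the torus of Example~II in \cite{JH}, in its given orientation,
\[
\mathcal N=\{(x,y,z):(\rho-2)^2+z^2=1\},\qquad\rho=\sqrt{x^2+y^2}.
\]
Let $\mu=q\,dV$, where $q$ is positive and Lipschitz on $\mathcal N$, and let $Q=[-3,3]^2\times[-1,1]$. We assume that
\begin{equation}\label{asym}
q(x,y,z)\ne q(x,y,-z)\quad\text{for some $(x,y,z)\in\mathcal N$ with $|x|>1$.}
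\end{equation}

\begin{theorem}\label{thm:torus}
Under these assumptions, there are constants $c,C>0$, depending only on $q$, such that for all $b_1,b_2,b_3\ge1$,
\begin{align}
W_1(\mu,\mu_B)&\ge c\Big(\frac1{\max(b_1,b_2)}+\frac1{\min(b_1,b_2)^2}+\frac1{b_3}\Big),\label{tlow}\\
W_1(\mu,\mu_B)&\le C\log^3(2b_1)\Big(\frac1{b_1^2}+\frac1{b_2}+\frac1{b_3}\Big).\label{tup}
\end{align}
Consequently, $W_1\ge cB^{-2/5}$ for every choice of slices. The choice $(b,b^2,b^2)$ gives $W_1\le CB^{-2/5}\log^3(2B)$, and equal slices give $W_1\asymp B^{-1/3}$.
\end{theorem}

\subsection{Geometry of the Slabs and Columns}

Write $\Y=(X,Y,Z)$ and $\Yb=(\overline X,\overline Y,\overline Z)$. We call the boxes of $\cP_1$ \emph{slabs} and those of $\cP_2$ \emph{columns}. The \emph{base} of a column is its projection onto the $(x,y)$-plane.

The torus consists of two sheets $z=\pm\zeta$ over the annulus $1\le\rho\le3$, where $\zeta^2=(3-\rho)(\rho-1)$. In the coordinates $(x,y)$, the sheets have densities $q_\pm=q(x,y,\pm\zeta)/\zeta$. These are bounded below, and they are Lipschitz on compact subsets of the open annulus.

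To integrate out $y$, substitute $y=\sqrt{9-x^2}\sin\varphi$ for $|x|>1$ and $y^2=1-x^2+8\sin^2\varphi$ for $|x|<1$. The density of $X$ is then seen to be comparable to
\[
\int_0^{\pi/2}\big(|x^2-1|+\min(8,9-x^2)\sin^2\varphi\big)^{-1/2}d\varphi.
\]
It is bounded below on $(-3,3)$, and it is bounded above apart from logarithmic singularities at $\pm1$. Hence,
\begin{equation}\label{slab}
\frac{c}{b_1\log(2b_1)}\le w_1\le\frac C{b_1},
\end{equation}
and $w_1\asymp1/b_1$ for slabs over a fixed compact interval $J\subset(1,3)$.

For $1<x<3$, let $F(x,\cdot)$ be the distribution function of $Y$ given $X=x$, and let $\gamma(x,\cdot)$ be its inverse. The density of $(X,\varphi)$ is
\[
\big(q(x,y,\zeta)+q(x,y,-\zeta)\big)\sqrt{\frac{\rho+3}{\rho-1}},\qquad\text{where }\ \zeta=\sqrt{9-x^2}\,\cos\varphi\,\sqrt{\frac{\rho-1}{\rho+3}}.
\]
It is positive and Lipschitz on $J\times[-\pi/2,\pi/2]$. Therefore, $\gamma$ is Lipschitz on $J\times[0,1]$, and $F$ is locally Lipschitz on $\{x>1,\ \rho<3\}$.

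For a slab over an interval $I\subset J$, let $\gamma^I_0<\dots<\gamma^I_{b_2}$ be its cuts, together with the two ends of the support of $Y$ in the slab. A quantile of a mixture lies between the extreme quantiles of its components. Thus,
\begin{equation}\label{quant}
|\gamma^I_j-\gamma(x,j/b_2)|\le C/b_1,\qquad x\in I,\quad0\le j\le b_2.
\end{equation}
Given a compact rectangle $S\subset(1,3)\times(0,1)$ with nonempty interior, we say that the column $(I,j)$ is \emph{over} $S$ if $I\times[j/b_2,(j+1)/b_2]$ meets $S$. Suppose that $\min(b_1,b_2)$ is large enough. Then, these columns have total mass at least $c$. By \eqref{quant}, their bases lie in a small neighborhood of the image of $S$ under $(x,u)\mapsto(x,\gamma(x,u))$. There, $q_\pm\asymp1$, so that $w_1\asymp1/b_1$ and $w_2\asymp1/b_2$.

We also need an elementary fact. If $\Gamma$ is $L$-Lipschitz on an interval and its range contains an interval of length $\ell\le1$, then for all $b\ge1$,
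\begin{equation}\label{nonres}
\big|\{x:\dist(b\Gamma(x),\mathbb Z)\ge\ell/8\}\big|\ge\frac{\ell}{2L}.
\end{equation}
Indeed, the excluded values occupy length at most $(b\ell+1)\ell/(4b)\le\ell/2$ in that interval, and $\Gamma$ expands length by at most $L$.

\subsection{Proof of the Lower Bound}

By reflection, we may assume that \eqref{asym} holds at a point with $x>1$. The first two steps use the circle $\rho=2$ at the top of the torus. The cuts in $z$ cannot distinguish its two sides.

\medskip\noindent\emph{Step 1: $W_1\ge cb_1^{-2}$.} On the slab $x_-\le x\le x_+$, put $f=(x-x_-)(x_+-x)/(x_+-x_-)$. This defines a $1$-Lipschitz function, and \eqref{slab} gives
\[
W_1\ge\E\big[(X-\overline X)^2/w_1\big]\ge cb_1\,\E(X-\overline X)^2.
\]
On the upper sheet with $x>0$, use the coordinates $y\in[1/2,1]$ and $s=\rho-2\in[-1/4,1/4]$. In these coordinates, $\mu$ has a density bounded below. The points $(y,s)$ and $(y,-s)$ have the same $y$ and $z$. Their $x$-coordinates differ by at least $2|s|$ and lie within $C|s|$ of $\sqrt{4-y^2}$.

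There are fewer than $b_1$ cuts in $x$. Hence, for at least half of the values of $y$, the number $\sqrt{4-y^2}$ is at distance at least $c/b_1$ from all of them. For such $y$ and $|s|\le c'/b_1$, the two points lie in the same final box, so one of them has $|x-\overline X|\ge|s|$. Integration gives $\E(X-\overline X)^2\ge cb_1^{-3}$, which proves the claim.

\medskip\noindent\emph{Step 2: $W_1\ge cb_2^{-2}$ if $b_1\ge C_1b_2^2$, for a large constant $C_1$.} Let $\Gamma_\pm(x)=F(x,\pm\sqrt{4-x^2})$ for $1<x<2$. The difference $\Gamma_+-\Gamma_-$ is positive and tends to zero as $x\to2$. Therefore, one of the two functions is nonconstant on a compact interval $J\subset(1,2)$. Fix this sign.

By \eqref{nonres}, \eqref{quant} and the Lipschitz property of $F$, the number $\pm\sqrt{4-x^2}$ is at distance at least $c/b_2$ from all cuts of the slab containing $x$, for a set of $x\in J$ of measure at least $c$. We pair the points of the upper sheet with this $x$ and $\rho=2\pm s$, as in Step 1, and obtain
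\begin{equation}\label{vary}
\E\big[(Y-\overline Y)^2;\ X\in J\big]\ge cb_2^{-3}.
\end{equation}

For an increasing vector $v=(v_0,\dots,v_{b_2})$ with spacings at most $C/b_2$, put
\[
T_v(y)=b_2\sum_j(y-v_j)_+(v_{j+1}-y)_+.
\]
At most one term is nonzero, so $T_v(y)$ is bounded by $C$ and is $C$-Lipschitz in $y$ and in $v$ for the maximum norm. Let $\chi\ge0$ be a Lipschitz function with compact support in $(1,3)$ that equals one near $J$. Then, $f=\chi(x)T_{v(x)}(y)$, with $v_j(x)=\gamma(x,j/b_2)$, is $C$-Lipschitz.

On the slab over $I$, put $\widetilde f=\chi(x_I)T_{\gamma^I}(y)$, where $x_I$ is the midpoint of $I$. By \eqref{quant}, $|f-\widetilde f|\le C/b_1$. On the convex hull of the support of $\mu$ in a column, $\widetilde f$ is a quadratic polynomial in $y$. Hence, \eqref{vary} gives
\[
CW_1\ge b_2\,\E\big[\chi(x_I)(Y-\overline Y)^2\big]-C/b_1\ge cb_2^{-2}-C/b_1,
\]
which proves the claim.

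If $\min(b_1,b_2)$ is below any fixed constant, then Step 1 or Step 2 gives $W_1\ge c$, and \eqref{tlow} follows. From now on, we assume that $\min(b_1,b_2)$ is large, and we put $b=\max(b_1,b_2)$.

\medskip\noindent\emph{Step 3: $W_1\ge c/b$.} Choose a rectangle $S$ on which $\gamma>0$. Apply Lemma~\ref{lem:jensen} with $j=2$, taking $\omega_G=c/b$ for the columns over $S$ and $\omega_G=0$ for the others. We condition on a column over $S$. On each sheet, $U$ has a bounded density on $[0,1]^2$, so $g(U)\le\delta$ has probability at most $C\delta$.

Let $i$ be the shorter direction of the base and $k$ the other one. On the base, both partial derivatives of $\rho$ lie between $c$ and $1$. Hence, on each sheet, $(U_i,\rho/w_k)$ has a bounded density, and $\rho/w_k$ ranges over an interval of bounded length. Within a column and a sheet, the final box is determined by $\rho$, and so is $V$. It follows that $|U_i-V_i|\le\delta$ has probability at most $C\delta$.

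For a small fixed $\delta$, we therefore have $g(V)\ge\delta^2$ and $|U-V|\ge\delta$ with conditional probability at least $1/2$. The claim follows from \eqref{gap}.

\medskip\noindent\emph{Step 4: $W_1\ge c/b_3$ if $b\ge C_2b_3$, for a large constant $C_2$.} We count the averages that fall between the sheets. Let $P(x,u)$ be the value of $q_-/(q_-+q_+)$ at $(x,\gamma(x,u))$. By \eqref{asym}, $P(x_0,u_0)\ne1/2$ at some point of $(1,3)\times(0,1)$. On the other hand, $P\to1/2$ as $x\to3$ or $u\to1$, because the sheets meet there. By continuity, there are $\ell\in(0,1]$ and a rectangle $S=[x_0,x_1]\times[u_0,u_1]$ such that
\begin{equation}\label{osc}
|P(x_0,u)-P(x_1,u)|\ge2\ell\ \text{ for $u$ near $u_0$},\qquad|P(x,u_0)-P(x,u_1)|\ge2\ell\ \text{ for $x$ near $x_0$}.
\end{equation}

The columns over $S$ form a rectangular array. Let $p_{ij}$ be the fraction of the mass of the $j$th column of the $i$th slab that lies on the lower sheet. It is the ratio of the means of $q_-$ and $q_-+q_+$ over the base, so it is a Lipschitz function of the corners of the base. By \eqref{quant} and the bounds on $w_1,w_2$,
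\[
|p_{i+1,j}-p_{ij}|\le C/b_1,\qquad|p_{i,j+1}-p_{ij}|\le C/b_2.
\]
Moreover, $p_{ij}$ is within $C/\min(b_1,b_2)$ of the corresponding values of $P$.

Consider the lines of the array in the direction that has $b$ slices. By \eqref{osc}, $p_{ij}$ changes by at least $\ell$ along at least $c\min(b_1,b_2)$ of these lines. On each such line, apply \eqref{nonres} to the piecewise linear interpolant of the $p_{ij}$ with nodes spaced $1/b$ apart. We find at least $cb$ columns on the line for which
\[
\dist(b_3p_{ij},\mathbb Z)\ge\ell/8-Cb_3/b\ge\ell/16.
\]
In each of these columns, one box takes a fraction $\theta\in[\ell/16,1-\ell/16]$ of its mass from the lower sheet and the rest from the upper sheet. Its average lies over the base, at height $(1-2\theta)\zeta+O(1/\min(b_1,b_2))$, where $\zeta\ge c$. This average is at distance at least $c$ from $\mathcal N$. There are at least $cb_1b_2$ such boxes, so the test function $\dist(\cdot,\mathcal N)$ gives $W_1\ge cb_1b_2/B=c/b_3$.

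\medskip
If the condition of Step 2 fails, then $b\le C_1b_2^2$. If the condition of Step 4 fails, then $b\le C_2b_3$. In either case, Step 3 supplies the missing bound. This proves \eqref{tlow}.\qed

\subsection{Proof of the Upper Bound}

We may assume that $b_1$ is large, and we put $\eps=1/b_1$. By \eqref{trivial}, the second and third coordinates contribute at most $6/b_2+2/b_3$ to $\E|\Y-\Yb|$. It remains to estimate $\E|X-\overline X|$. We have $|X-\overline X|\le C\eps$ by \eqref{slab}, and $\PP(w_2>\eps)\le6/(\eps b_2)$. Thus, the columns with $w_2>\eps$ contribute at most $C/b_2$, and we consider only the remaining columns.

Let $(x,y,z)$ and $(x',y',z')$ be points of $\mathcal N$ in the same box. The function $(\rho-2)^2$ extends smoothly from the annulus to the plane, and it equals $1-z^2$ on $\mathcal N$. Taylor's formula gives
\[
|x|\,|\rho-2|\,|x-x'|\le C(\eps^2+w_2+w_3).
\]
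Since also $\eps|x-x'|\le C\eps^2$, we obtain
\begin{equation}\label{Lam}
|X-\overline X|\le C(\eps^2+w_2+w_3)\Lambda,\qquad\Lambda=\frac1{(|X|+\eps)(|\rho-2|+\eps)}.
\end{equation}
In the angular coordinates $\rho-2=\sin\theta$ and $x=\rho\cos\phi$, the measure $\mu$ has a bounded density. Hence, $\E\Lambda\le C\log^2(2b_1)$, which handles the term $\eps^2$ in \eqref{Lam}.

On a column with $w_2\le\eps$, the function $\Lambda$ varies by at most a constant factor. By \eqref{trivial}, the term $w_3$ contributes at most $Cb_3^{-1}\E\Lambda$.

For the term $w_2$, there are two cases. Where $|\rho-2|\ge1/2$, we have $\Lambda\le2/(|X|+\eps)$, and this bound varies by at most a constant factor on a slab. By \eqref{trivial}, the contribution is at most $Cb_2^{-1}\E\Lambda$. Where $|\rho-2|<1/2$, the base of the column lies in the annulus, so $cw_1w_2\le1/(b_1b_2)$. Then, \eqref{slab} gives $w_2\le C\log(2b_1)/b_2$, and the contribution is at most $C\log(2b_1)b_2^{-1}\E\Lambda$. This proves \eqref{tup}.

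Finally, \eqref{tlow} implies
\[
B=\max(b_1,b_2)\,\min(b_1,b_2)\,b_3\ge cW_1^{-1}W_1^{-1/2}W_1^{-1},
\]
that is, $W_1\ge cB^{-2/5}$. The remaining assertions of Theorem~\ref{thm:torus} follow from \eqref{tlow}, \eqref{tup} and \eqref{trivial}.\qed

\begin{remark}
Step 4 identifies a source of the stray averages observed in \cite{JH}: a column can contain one box that straddles the two sheets. That experiment has $900$ columns and $980$ discarded points. Discarding such points does not improve the rate for equal slices. The test function of Step 3 is bounded by $C/b$, so deleting a fraction $\eta$ of the averages and renormalizing changes its integral by at most $C\eta/b$. The bound $W_1\ge cB^{-1/3}$ therefore persists whenever $\eta$ is below a constant depending on $q$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined the shape of a typical box in the data reduction method of \cite{JH}, for measures in general position. With equal slices on a $d$-dimensional manifold, the resolution improves by one factor of $B^{1/n}$ for each complete group of $d$ coordinates, and the remaining coordinates do not improve it. Unequal slices recover part of the loss. For the typical displacement with an unknown integer dimension, the limit is the fraction $c_n$ of the exponent $1/d$. For the Wasserstein error on the torus under \eqref{asym}, the exponent can be raised from $1/3$ to $2/5$ and no further, so the method remains polynomially less accurate than random subsampling.

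These results have several limitations. The estimates of Section~\ref{sec:error} are asymptotic for fixed $n$ and $\mu$. We have matched the lower bound of Theorem~\ref{thm:W1} only when $n<\lfloor\alpha\rfloor+\lceil\alpha\rceil$; in other cases, rare boxes may make $W_1$ larger. Theorem~\ref{thm:torus} concerns the population version with all averages retained, and we have not checked its hypotheses for the invariant density of the particular stochastic equation in \cite{JH}. Finally, our bounds concern the reduced data set. They do not by themselves give lower bounds for the eigenfunctions or the posterior computed from it.

\appendix
\section{Finite Training Sets}

Let $\mu=M^{-1}\sum_{j=1}^M\mu_j$ with $M$ fixed, and draw $N$ independent points from each $\mu_j$. Assume that $B$ divides $MN$. As in \cite{JH}, we now cut so that the pieces contain equally many sample points, and we use the sample averages.

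\begin{proposition}
Let $MN\ge B^{1+\kappa}$ for some $\kappa>0$. Then, Theorems~\ref{thm:shape} and~\ref{thm:disp} hold for the empirical boxes and averages, with $\Y\sim\mu$ independent of the sample. The lower bound of Theorem~\ref{thm:W1} holds with $o_P(1)$ in place of $o(1)$.
\end{proposition}

\begin{proof}
Let $\widehat\mu$ be the pooled empirical measure, and let $\eta=(\log N)/N$. Axis-parallel boxes have finite VC dimension. We apply the relative deviation inequalities \cite[Theorem~5.1]{BBL} to each $\mu_j$ and average. With probability tending to one, they give
\[
|\widehat\mu(R)-\mu(R)|\le C\big(\sqrt{\mu(R)\eta}+\eta\big)\quad\text{for all axis-parallel boxes }R.
\]
On this event, each final box $G$ has $\mu(G)=(1+O(B^{-\kappa/3}))/B$, and $|\widehat\mu(R)-\mu(R)|=O(B^{-1-\kappa/3})$ for every box $R\subset G$. Integrating the marginal distribution functions on $G$ shows that, in each coordinate, the sample average and the $\mu$-average of $G$ differ by $O(B^{-\kappa/3})$ times the side length.

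We condition on such a sample. The proofs of Theorem~\ref{thm:shape} and Lemma~\ref{lem:spread} are unchanged, apart from constants, when the boxes have equal masses only up to a factor of two. The proof of Theorem~\ref{thm:disp} applies to any representative in the convex hull of $G\cap\supp\mu$. The proof of Theorem~\ref{thm:W1} gives a $1$-Lipschitz $f$ for which the left side of \eqref{gap} is at least $cB^{-e_*-8\eps}$, when computed with the $\mu$-averages and the weights $\mu(G)$. Since $\omega_G\le B^{-e_*}$, passing to the sample averages and the weights $1/B$ changes it by $O(B^{-e_*-\kappa/3})$. This is negligible once $8\eps<\kappa/3$.
\end{proof}

\end{document}
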